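# Nearly tight lower bounds on sparse extended formulations of the traveling salesman and cut polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Iroume and Molinaro exhibited polytopes that sparse inequalities approximate badly, even after a rotation or with the help of many dense cuts. All of their examples become easy once new variables are allowed. We show that new variables do not rescue sparse inequalities for the traveling salesman and cut polytopes of $K_n$. (1) Every extended formulation with $2^{n^{o(1)}}$ variables has constraints with $n^{2-o(1)}$ non-zero coefficients, however many constraints it uses. (2) It has $2^{n^{2-o(1)}}$ such constraints, although $2^{O(n)}$ constraints suffice when the number of variables is unrestricted. (3) Relaxations that fall polynomially short of these exponents have a polynomial integrality gap on almost every member of an explicit family of objective functions. The exponent $2$ is optimal in (1) and (2).

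## 1 Introduction

Integer programming solvers prefer cutting-planes with few non-zero coefficients. Dey, Molinaro and Wang [5] quantified what this preference can cost. Dey, Iroume and Molinaro [4] then showed that the loss can survive an LP relaxation, a budget of dense cuts, a rotation, or a random choice of objective.

Rotations were considered in [4] as a model of reformulation. Most reformulations in practice add variables, and this is far more powerful [5]. Each hard polytope of [4] has a linear-size extended formulation with three non-zeros per constraint, obtained by introducing variables for absolute values and partial sums. This raises three questions for the central polytopes of combinatorial optimization.

1. Can a moderate number of new variables make sparse inequalities sufficient, if *all* valid sparse inequalities in the new space may be used?

2. Does a large budget of dense inequalities help? The traveling salesman and cut polytopes of $K_n$ have formulations with $2^{O(n)}$ inequalities, but these use exponentially many variables. Can this number of inequalities be reached with few variables?

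3. If exact descriptions are impossible, can such relaxations at least give good bounds on simple objective functions?

We answer all three in the negative for both polytopes.

Earlier lower bounds stop at the square root of the correct exponent. Both polytopes have dimension $\Theta(n^2)$ and extension complexity $2^{\Theta(n)}$ [6, 7, 15]. Pelleriti and Pokutta [14] recently extended the bound $2^{\Omega(n)}$ to approximate and semidefinite formulations of the metric traveling salesman problem. A net argument as in [4] replaces the $k$-sparse inequalities in $N$ variables by $N^{O(k)}$ inequalities, so size bounds of this kind can give at most $k\log N=\Omega(n)$.

The closest work on the number of variables is that of Conforti, Di Summa and Faenza [1], who count faces. For our two polytopes, their count gives no superpolynomial bound once $n^2$ variables are added. To our knowledge, no bound beyond $2^{\Omega(n)}$ was known for formulations with an arbitrary polynomial number of variables. Our results can also be viewed as unconditional polyhedral analogues of the $n^{2-o(1)}$ lower bounds on instance compression in [2, 11], which assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

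Section 2 sets up notation and the hard objective functions, and Section 3 states the results. Sections 4–6 contain the proofs. Two reductions are deferred to the appendices.

## 2 Preliminaries

### 2.1 Definitions

We write $\log$ for the binary logarithm and $|\cdot|$ for the Hamming weight of a binary vector. An inequality is *$k$-sparse* if it involves at most $k$ variables; throughout, $k\ge1$.

Let $Q\subseteq\mathbb R^N$ be a polytope and $\mathcal D$ a finite set of inequalities valid for $Q$. Following [4], let $Q^{k,\mathcal D}$ be the set of points that satisfy $\mathcal D$ and every $k$-sparse inequality valid for $Q$. Finitely many of the sparse inequalities suffice, since they describe the projections of $Q$ onto sets of at most $k$ coordinates.

An *extension* of a polytope $P$ is a polytope $Q\subseteq\mathbb R^N$ together with an affine map $\pi$ such that $\pi(Q)=P$. We study the outer approximation
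$$\pi(Q^{k,\mathcal D})\supseteq P .$$
This model includes rotations, and an LP relaxation can be placed in $\mathcal D$. It also includes nonlinear convex constraints on $k$ variables, because those are implied by $k$-sparse inequalities. Finally, suppose a polyhedron is described by $\mathcal D$ and by $k$-sparse inequalities, and its image merely contains $P$. Then it contains $Q^{k,\mathcal D}$, where $Q$ is the convex hull of one preimage of each vertex of $P$.

### 2.2 Important polytopes and objective functions

For $n\ge5$, let $\mathrm{TSP}_n$ and $\mathrm{CUT}_n$ be the convex hulls of the incidence vectors of the Hamiltonian cycles and of the cuts of $K_n$. Both have dimension at least $n$, so every extension has $N\ge n$.

Our objective functions count violated parity constraints. Fix integers $h\ge1$ and $L\ge3$. The de Bruijn digraph has vertex set $U=\{0,1\}^h$. It has one arc for each string of length $h+1$, directed from its first $h$ bits to its last $h$ bits. Replace each arc $(u,u')$ by an undirected path with $L+1$ edges, numbered $0,\dots,L$ starting from $u$. Call the resulting graph $H=(V,E)$. Then
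$$s:=|V|=2^h(2L+1),\qquad |E|\le 2s .$$
Let $\partial:\mathbb F_2^E\to\mathbb F_2^V$ be the linear map that sends an edge $vv'$ to $\mathbf 1_v+\mathbf 1_{v'}$.

A *pointer vector* $p$ assigns a string $p_u\in\mathbb F_2^L$ to each $u\in U$. If $e$ is edge number $\ell$ on the arc $(u,u')$, its *address* is
$$p[e]=(\text{first }\ell\text{ bits of }p_{u'},\ \text{last }L-\ell\text{ bits of }p_u)\in\mathbb F_2^L .$$
Thus the address changes from $p_u$ to $p_{u'}$ one bit at a time. It depends linearly on $p$.

A *table* is an element $y$ of $\mathcal Y=\mathbb F_2^{E\times\mathbb F_2^L}$. Reading it at the addresses gives the vector $y[p]\in\mathbb F_2^E$ with $y[p]_e=y(e,p[e])$.

A *configuration* is a pair $x=(p,c)$, where $p$ is a pointer vector and $c\in\mathbb F_2^V$ has odd weight. Let $\mathcal X$ be the set of configurations. The *violation vector* of $(x,y)$ is $c+\partial y[p]$, and the number of violated vertices is
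$$\Phi(x,y)=\big|c+\partial y[p]\big| .$$
This number is odd, so $1\le\Phi\le s$.

Each vertex of $H$ sees at most $L+1$ bits of $p$. This is what allows tables with almost $n^2$ entries to be encoded on $n$ vertices. The following lemma is proved in Appendices A and B.

**Lemma 1.** There is an absolute constant $C_0\ge1$ with the following property. Let $n\ge C_0\,s\,2^{L/2}$ and $P\in\{\mathrm{TSP}_n,\mathrm{CUT}_n\}$. Then there are vertices $\nu(x)$ of $P$, for $x\in\mathcal X$, and explicit affine functions $f_y$, for $y\in\mathcal Y$, such that
$$f_y(\nu(x))=\Phi(x,y)\qquad\text{and}\qquad \min_P f_y=1 .$$
For $\mathrm{TSP}_n$ we have $f_y(w)=\sum_{e\notin G_y}w_e$, where $G_y$ is a non-Hamiltonian graph. For $\mathrm{CUT}_n$ the coefficients of $f_y$ are half-integers of absolute value $O(n)$.

## 3 Main results

Our main theorem addresses the three questions at once.

**Theorem 2.** There is an absolute constant $\gamma>0$ such that the following holds. Let $P\in\{\mathrm{TSP}_n,\mathrm{CUT}_n\}$, and let $0<\varepsilon\le1$, $N\ge n$ and $K\ge\log N$ satisfy
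$$K\log N\le\gamma\,\frac{\varepsilon^4n^2}{\log^6n}.\tag{1}$$
Then $h$ and $L$ can be chosen so that Lemma 1 applies and its functions $f_y$ have the following property. For every extension $(Q,\pi)$ of $P$ in $\mathbb R^N$, and all $k$ and $\mathcal D$ with
$$k\log N+\log(1+|\mathcal D|)\le K,$$
all but a $2^{-K}$ fraction of the tables $y$ satisfy
$$\min_{\pi(Q^{k,\mathcal D})}f_y<\varepsilon,\qquad\text{whereas}\qquad\min_Pf_y=1 .$$

For example, fix $0<\delta<1$ and take any extension of $\mathrm{TSP}_n$ with polynomially many variables. Use all valid $n^{2-\delta}$-sparse inequalities and any $2^{n^{2-\delta}}$ further valid inequalities. Then for some non-Hamiltonian graph, the relaxation contains a point that puts total weight at most $n^{-\delta/4+o(1)}$ on the non-edges.

Taking $\varepsilon=1$ answers the first two questions.

**Corollary 3.** Let $(Q,\pi)$ be an extension of $P\in\{\mathrm{TSP}_n,\mathrm{CUT}_n\}$ in $\mathbb R^N$. If $\pi(Q^{k,\mathcal D})=P$, then
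$$k\log N+\log(1+|\mathcal D|)\ge\frac{\gamma\,n^2}{\log N\,\log^6n}.$$
In particular, every extended formulation of $P$ with polynomially many variables has $2^{\Omega(n^2/\log^7n)}$ constraints that each have $\Omega(n^2/\log^8n)$ non-zero coefficients.

Even without any reference to sparsity, we obtain a trade-off between variables and inequalities.

**Corollary 4.** If an extension of $\mathrm{TSP}_n$ or $\mathrm{CUT}_n$ has dimension $N$ and $F$ facets, then
$$\log N\cdot\log F=\Omega\!\left(\frac{n^2}{\log^6n}\right).$$

Up to logarithmic factors, this trade-off is tight at both ends. In the original space $F\le2^{O(n^2\log n)}$, as for every 0/1 polytope of this dimension [17]. At the other end, $N,F\le2^{O(n)}$ is achieved by listing all cuts, or by the Held–Karp formulation (see [7]). We do not determine the intermediate range.

The sparsity bound is also tight up to logarithmic factors, since $k=\binom n2$ suffices. We measure the error by objective values because the Hausdorff distance used in [4] cannot reach the order $\sqrt{\dim P}$ here. Both polytopes have at most $n!$ vertices, so by [5] their $k$-sparse closures lie within distance $o(\sqrt{\dim P})$ once $k\gg n\log n$.

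Theorem 2 rests on a lower bound for nonnegative factorizations with sparse columns. A *dictionary* is a finite family $\mathcal G$ of nonnegative functions on $\mathcal X$. It *$(r,\eta)$-represents* a function if some nonnegative combination of at most $r$ members of $\mathcal G$ is within $\eta$ of that function at every point.

**Theorem 5.** Let $m$ be an integer with $1\le m\le 2^h/(30(h+1)^2)$, and let $\theta,\eta\in[0,1]$. If $\mathcal G$ $(r,\eta)$-represents $\Phi(\cdot,y)-\theta$ for every table $y$, then
$$\theta\le6\eta+120\left(\sqrt{\frac{\ln(r+1)}{m}}+\sqrt{\frac{\ln(|\mathcal G|+1)}{m\,2^L}}\right).$$

In the application, $r$ is the number of variables plus one, and $|\mathcal G|$ is roughly the number of inequalities. The factor $2^L$ is what takes us beyond the extension complexity.

The proof builds on several earlier ideas. Göös, Jain and Watson [8] used the number of violated parity constraints minus one as a slack matrix, extending the path-flipping arguments of [9, 10]. Comparing entries with one, three and more violations goes back to Rothvoss [15]. Charging the two sides of a matrix differently comes from asymmetric communication complexity [12], and changing an address one digit at a time is reminiscent of Pătraşcu's butterfly reductions [13]. What is new here is the encoding of Section 2.2, which uses only a constant number of coefficients per table entry, and the asymmetric bound of Theorem 5 for it.

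## 4 From sparse inequalities to dictionaries

We first discretize the sparse inequalities. The proof of the rotation theorem in [4] applies a net to each $k$-dimensional projection. We apply the net to slack functions instead, so that no symmetry or scaling of $Q$ is needed.

**Lemma 6.** Let $Q\subseteq\mathbb R^N$ be a polytope, let $\xi:\mathcal X\to Q$ be any map, and let $B,\eta>0$. There is a dictionary of size at most
$$1+|\mathcal D|+N^k(1+2BN/\eta)^{k+1}$$
that $(N+1,\eta)$-represents $\psi\circ\xi$ for every affine function $\psi$ with $\psi\ge0$ on $Q^{k,\mathcal D}$ and $\psi\circ\xi\le B$.

*Proof.* Fix a set $S$ of $\min(k,N)$ coordinates. Consider the functions $\psi'\circ\xi$ that take values in $[0,B]$, where $\psi'$ is affine and depends only on the coordinates in $S$. In the supremum norm, they lie in a ball of radius $B$ in a space of dimension at most $k+1$. Choose a maximal $(\eta/N)$-separated subset of them. By comparing volumes, it has at most $(1+2BN/\eta)^{k+1}$ members.

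The dictionary consists of these subsets for all $S$, the constant $1$, and the slack functions of the inequalities in $\mathcal D$ composed with $\xi$.

By LP duality and Carathéodory's theorem, $\psi=\psi_0+\psi_1+\dots+\psi_N$. Here $\psi_0$ is a nonnegative constant, and every other $\psi_i$ is a nonnegative multiple of the slack of a valid $k$-sparse inequality or of a member of $\mathcal D$. All terms are nonnegative on $Q$, so $0\le\psi_i\circ\xi\le B$. Replace each sparse term by a dictionary member within distance $\eta/N$. The total error is at most $\eta$. ∎

## 5 Lower bound for dictionaries

This section proves Theorem 5. We need two elementary inequalities, the first of which is a standard level-one estimate. For a function $\varphi$ of a uniformly random $a\in\{0,1\}^q$, write
$$D_i\varphi=\big|\mathbb E[\varphi\mid a_i=1]-\mathbb E[\varphi\mid a_i=0]\big| .$$

**Lemma 7.** If $\varphi_1,\dots,\varphi_M\ge0$ and $\sum_j\varphi_j\le4$ on $\{0,1\}^q$, then
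$$\frac1q\sum_{i=1}^q\sum_{j=1}^MD_i\varphi_j\le8\sqrt{\frac{2\ln(M+1)}q}.$$

*Proof.* Choose signs $\sigma_{ij}$ with $D_i\varphi_j=2\sigma_{ij}\mathbb E[\varphi_j(a)(-1)^{a_i}]$. Put $Z_j=\sum_i\sigma_{ij}(-1)^{a_i}$ and $Z_0=0$. The double sum equals $2\,\mathbb E\sum_j\varphi_jZ_j$, which is at most $8\,\mathbb E\max_{0\le j\le M}Z_j$. Since $\mathbb Ee^{tZ_j}\le e^{qt^2/2}$, Jensen's inequality gives $\mathbb E\max_jZ_j\le\ln(M+1)/t+qt/2$ for every $t>0$. Now optimize over $t$. ∎

**Lemma 8.** All nonnegative numbers $\alpha_*,\beta_*$ and $\alpha_j,\beta_j$ $(j\in\mathbb Z_5)$ satisfy
$$\sum_j\alpha_j\beta_j-2\alpha_*\beta_*-\sum_j\alpha_j\beta_{j+2}\ \le\ \sum_j\Big(|\alpha_j-\alpha_*|\,\beta_j+\alpha_j\,|\beta_j-\beta_*|\Big).$$

*Proof.* Let $\mu_j=\min(\alpha_j,\alpha_*)\min(\beta_j,\beta_*)$. Then $\alpha_j\beta_j-\mu_j$ is at most the $j$th term on the right. So it suffices to prove
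$$\sum_j\mu_j\le2\alpha_*\beta_*+\sum_j\alpha_j\beta_{j+2}.$$
This is clear if $\alpha_*\beta_*=0$. Otherwise put $\rho_j=\mu_j/(\alpha_*\beta_*)\in[0,1]$.

We have $\sum_j\rho_j\le2+\sum_j\rho_j\rho_{j+2}$. Indeed, by multilinearity it is enough to check 0/1 values. For those, the inequality holds because the pairs $\{j,j+2\}$ form a 5-cycle, whose stable sets have size at most two. Finally, $\alpha_*\beta_*\rho_j\rho_{j+2}\le\alpha_j\beta_{j+2}$. ∎

Now assume the hypothesis of Theorem 5. Fix coefficients $\lambda_g(y)\ge0$, with at most $r$ of them non-zero for each $y$, such that
$$\Big|\sum_{g\in\mathcal G}g(x)\lambda_g(y)-\big(\Phi(x,y)-\theta\big)\Big|\le\eta\qquad\text{for all }x,y.\tag{2}$$

The argument has two steps.

1. Two violations at the ends of a path can be erased by changing $x$, by changing $y$, or by changing both. We show that for a random path, the terms of (2) can barely tell these three options apart.

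2. We place five violations at the corners of a pentagon of paths and apply Lemma 8 to each term of (2).

### 5.1 Erasing violations along routes

For $t,t'\in U$, the *route* $W$ from $t$ to $t'$ is the de Bruijn walk through the $h+1$ consecutive substrings of length $h$ of the string $tt'$. Routes are *disjoint* if they have no common vertex. A *random route* has independent uniform ends. Each of its vertices is then uniform in $U$, so
$$\Pr(\text{a random route meets a given route})\le\frac{(h+1)^2}{2^h}\le\frac1{30m}.\tag{3}$$

Let $z(W)\in\mathbb F_2^E$ be the sum of the edges of $H$ traversed by $W$, and write $\partial W=\partial z(W)=\mathbf 1_t+\mathbf 1_{t'}$. For $\delta\in\mathbb F_2^L$, let $\delta^W$ be the pointer vector that equals $\delta$ on the vertices of $W$ and $0$ elsewhere. Given a pointer vector $p$, let $\chi(W,\delta)$ be the table whose ones are at the positions
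$$(e,\ p[e]+\delta)\qquad\text{with } z(W)_e=1 .$$
Finally, set
$$\Lambda_0=\{\delta\in\mathbb F_2^L:\delta_1=\delta_L=0\},\qquad\Lambda_1=\{\delta\in\mathbb F_2^L:\delta_1=\delta_L=1\}.$$

A *frame* is a tuple $\omega=\big(p,y,A,(W_i,\Delta_i)_{i=0}^{2m}\big)$ drawn from the following distribution, in which the four items are independent.

- The pointer vector $p$ and the table $y$ are independent and uniform.
- The vector $A$ is the sum of $\mathbf 1_u$ over three independent uniform vertices $u\in U$.
- The strings $\Delta_0,\dots,\Delta_{2m}$ are independent and uniform in $\Lambda_1$.
- The routes $W_0,\dots,W_{2m}$ are independent random routes conditioned on being pairwise disjoint. This event has positive probability by (3).

For $a\in\{0,1\}^{\{0,\dots,2m\}}$, define the configuration $x^a=(p^a,c^a)$ by
$$p^a=p+\sum_{i:\,a_i=1}\Delta_i^{W_i},\qquad c^a=\partial y[p^a]+A+\sum_{i:\,a_i=0}\partial W_i .$$
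For $b\in\{0,1\}^{\{0,\dots,2m\}\times\Lambda_0}$, define the table
$$y^b=y+\sum_{i,\delta}b_{i,\delta}\,\chi(W_i,\delta).$$

The routes are disjoint, so $p^a[e]=p[e]+a_i\Delta_i$ on every edge $e$ traversed by $W_i$. Since $\Delta_i\notin\Lambda_0$, for $\delta\in\Lambda_0$ the vector $\chi(W_i,\delta)[p^a]$ equals $z(W_i)$ if $a_i=0$ and $\delta=0$, and vanishes otherwise. Hence the violation vector of $(x^a,y^b)$ is
$$A+\sum_{i=0}^{2m}(1-a_i)(1-b_{i,0})\,\partial W_i.\tag{4}$$
We say that route $i$ is *erased* if $a_i=1$ or $b_{i,0}=1$. If every route is erased, then $\Phi\le3$, and (2) gives
$$\sum_gg(x^a)\lambda_g(y^b)\le4.\tag{5}$$

From now on we always fix
$$b_{1,0}=\dots=b_{m,0}=1,\qquad a_{m+1}=\dots=a_{2m}=1,\tag{6}$$
so that routes $1,\dots,2m$ are erased. All other bits of $a$ and $b$ are independent and uniform unless stated otherwise. For $\sigma\in\{0,1\}$, put
$$\alpha_g^\sigma(\omega)=\mathbb E_a[g(x^a)\mid a_0=\sigma],\qquad\beta_g^\sigma(\omega)=\mathbb E_b[\lambda_g(y^b)\mid b_{0,0}=\sigma].$$

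**Claim 9.** $\displaystyle\ \mathbb E_\omega\sum_g|\alpha_g^1-\alpha_g^0|\,\beta_g^1\le8\sqrt{\frac{2\ln(r+1)}m}$.

*Proof.* Fix $\omega$ and a vector $b$ with $b_{0,0}=1$. Regard $\varphi_g=g(x^a)\lambda_g(y^b)$ as a function of $(a_0,\dots,a_m)$. At most $r$ of these functions are non-zero, and their sum is at most $4$ by (5). Lemma 7 bounds the average over $i\in\{0,\dots,m\}$ of $\sum_gD_i\varphi_g$ by the right side of the claim.

Now take expectations over $\omega$ and $b$. Their joint distribution is invariant under permuting the route indices $0,\dots,m$. So all $m+1$ terms have the same expectation, and the term $i=0$ is the left side of the claim. ⋄

The next claim gains the factor $2^L$. The reason is that a configuration with $a_0=1$ does not reveal which of $|\Lambda_0|$ possible addresses route $0$ was shifted from.

**Claim 10.** $\displaystyle\ \mathbb E_\omega\sum_g\alpha_g^1\,|\beta_g^1-\beta_g^0|\le8\sqrt{\frac{8\ln(|\mathcal G|+1)}{m\,2^L}}$.

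*Proof.* Let $J=\{0,m+1,\dots,2m\}$ and $b'=(b_{i,\delta})_{i\in J,\,\delta\in\Lambda_0}$. The vector $b'$ has $(m+1)2^{L-2}$ bits. For fixed $\omega$, define
$$\varphi_g(b')=\alpha_g^1(\omega)\,\mathbb E[\lambda_g(y^b)\mid b'].$$
By (5), $\sum_g\varphi_g\le4$. Lemma 7 therefore bounds the average over $(i,\delta)\in J\times\Lambda_0$ of
$$T_{i,\delta}=\mathbb E_\omega\sum_gD_{(i,\delta)}\varphi_g$$
by the right side of the claim. The left side is $T_{0,0}$, so it remains to show that all $T_{i,\delta}$ are equal.

Permuting the route indices in $J$ gives $T_{i,\delta}=T_{0,\delta}$. Next, for $\delta\in\Lambda_0$, consider the substitution
$$p\mapsto p+\delta^{W_0},\qquad\Delta_0\mapsto\Delta_0+\delta .$$
It preserves the distribution of $\omega$. It fixes every $x^a$ with $a_0=1$, and hence fixes $\alpha_g^1$. It fixes $\chi(W_i,\delta')$ for $i\ne0$, and turns $\chi(W_0,\delta')$ into $\chi(W_0,\delta'+\delta)$. Thus $T_{0,\delta}=T_{0,0}$. ⋄

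Define
$$\Psi(\omega)=\sum_g\Big(|\alpha_g^1-\alpha_g^0|\,\beta_g^1+\alpha_g^1\,|\beta_g^1-\beta_g^0|\Big).$$
Since $40\sqrt8<120$, Claims 9 and 10 reduce Theorem 5 to the inequality
$$\theta\le6\eta+5\,\mathbb E_\omega\Psi(\omega).\tag{7}$$

### 5.2 Five violations

Draw $p$, $y$, $\Delta_0,\dots,\Delta_{2m}$ and $W_1,\dots,W_{2m}$ from their joint distribution in a frame. Independently, draw five independent uniform vertices $t_j\in U$, for $j\in\mathbb Z_5$. Let $R_j$ be the route from $t_j$ to $t_{j+1}$. Let $\omega_j$ be the tuple obtained by setting
$$W_0=R_j,\qquad A=A_j:=\mathbf 1_{t_{j+2}}+\mathbf 1_{t_{j+3}}+\mathbf 1_{t_{j+4}} .$$

Let $\mathcal E$ be the event that every $R_j$ is disjoint from $R_{j+2}$ and from $W_1,\dots,W_{2m}$. By (3),
$$\Pr(\mathcal E)\ge1-\frac{10m+5}{30m}\ge\frac12 .$$
On $\mathcal E$ the five vertices $t_j$ are distinct.

The vector $A_j$ is independent of $R_j$. Moreover, given $W_1,\dots,W_{2m}$, conditioning $R_j$ to avoid them gives exactly the conditional distribution of $W_0$ in a frame. Since $\Psi\ge0$, it follows that
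$$\mathbb E\big[\mathbf 1_{\mathcal E}\Psi(\omega_j)\big]\le\mathbb E_\omega\Psi(\omega).\tag{8}$$

Fix an outcome in $\mathcal E$. The five frames average over different table entries, and we need to make these averages agree. Let $\zeta$ be uniform in the subspace
$$\mathcal Z=\operatorname{span}\big\{\chi(R_j,\delta):j\in\mathbb Z_5,\ \delta\in\Lambda_0\setminus\{0\}\big\}.$$
Let $\omega_j^\zeta$ be the frame $\omega_j$ with $y$ replaced by $y+\zeta$.

**Claim 11.** The frames $\omega_j$ and $\omega_j^\zeta$ have the same configurations $x^a$.

*Proof.* It suffices to show that $\zeta[p^a]=0$. Let $e$ be an edge on an arc $(u,u')$ of one of the five routes. Neither $u$ nor $u'$ lies on $W_1,\dots,W_{2m}$, so at each of them $p^a-p$ is either $0$ or $\Delta_0$. Therefore $p^a[e]-p[e]$ is $0$, or $\Delta_0$, or a non-empty prefix or suffix of $\Delta_0$ padded with zeros. The first and last bits of $\Delta_0$ are $1$, so this difference never lies in $\Lambda_0\setminus\{0\}$. Hence every generator of $\mathcal Z$ vanishes at all positions $(e,p^a[e])$. ⋄

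Let $X_j$ be the random configuration $x^a$ of $\omega_j$ with $a_0=1$, and let $X_*$ be the one with $a_0=0$. The latter does not depend on $j$, because $A_j+\partial R_j=\sum_{i\in\mathbb Z_5}\mathbf 1_{t_i}$. Independently of these, and with $b$ subject to (6), define the random tables
$$Y_*=y+\zeta+\sum_{i\ge1,\ \delta\in\Lambda_0}b_{i,\delta}\,\chi(W_i,\delta),\qquad Y_j=Y_*+\chi(R_j,0).$$

**Claim 12.** For every $j$ and every outcome of $a$, $b$ and $\zeta$,
$$\Phi(X_*,Y_*)=5,\qquad\Phi(X_j,Y_j)=3,\qquad\Phi(X_j,Y_{j+2})=1 .$$

*Proof.* Apply (4) in the frame $\omega_j^\zeta$, using Claim 11. The violation vector of $(X_*,Y_*)$ is $A_j+\partial R_j$. The violation vectors of $(X_j,Y_j)$ and $(X_j,Y_*)$ both equal $A_j$.

On the vertices of $R_{j+2}$, the pointer vector of $X_j$ agrees with $p$, by the definition of $\mathcal E$. So adding $\chi(R_{j+2},0)$ to $Y_*$ changes the violation vector to $A_j+\partial R_{j+2}=\mathbf 1_{t_{j+4}}$. ⋄

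For each $g\in\mathcal G$, apply Lemma 8 to
$$\alpha_*=\mathbb E\,g(X_*),\quad\alpha_j=\mathbb E\,g(X_j),\quad\beta_*=\mathbb E\,\lambda_g(Y_*),\quad\beta_j=\mathbb E\,\lambda_g(Y_j),$$
and sum over $g$. By (2) and Claim 12, the left side is at least
$$5(3-\theta-\eta)-2(5-\theta+\eta)-5(1-\theta+\eta)=2\theta-12\eta .$$

For the right side, Claim 11 gives $\alpha_*=\alpha_g^0(\omega_j^\zeta)$ and $\alpha_j=\alpha_g^1(\omega_j^\zeta)$ for every $\zeta$. We also have
$$\beta_*=\mathbb E_\zeta\,\beta_g^0(\omega_j^\zeta),\qquad\beta_j=\mathbb E_\zeta\,\beta_g^1(\omega_j^\zeta),$$
because the terms $b_{0,\delta}\,\chi(R_j,\delta)$ with $\delta\ne0$ lie in $\mathcal Z$ and are absorbed by $\zeta$. The triangle inequality now yields
$$2\theta-12\eta\le\sum_j\mathbb E_\zeta\Psi(\omega_j^\zeta)\qquad\text{on }\mathcal E.\tag{9}$$

Finally, multiply (9) by $\mathbf 1_{\mathcal E}$ and average over the whole experiment. The table $y$ is uniform and independent of everything else, including $\zeta$. Replacing $y+\zeta$ by $y$ therefore does not change the expectation. By (8),
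$$(2\theta-12\eta)\Pr(\mathcal E)\le5\,\mathbb E_\omega\Psi(\omega).$$
Since $\Pr(\mathcal E)\ge1/2$, inequality (7) follows, and with it Theorem 5. ∎

## 6 Lower bounds in every extension

*Proof of Theorem 2.* We first choose the parameters. Let $C_1$ be a large absolute constant, and let $\gamma\le1$ be small in terms of $C_1$. Set
$$m=\lceil C_1\varepsilon^{-2}\log N\rceil .$$
Let $h$ be the least positive integer with $2^h\ge30m(h+1)^2$. Let $L$ be the least integer with $2^L\ge8K/\log N$, so that $L\ge3$.

From (1) and $K\ge\log N$ we get $\varepsilon^{-2}\log N\le n$ and $K\le n^2$. Hence $h,L=O(\log n)$ and $2^h=O(mh^2)$. With constants depending only on $C_1$,
$$s\,2^{L/2}=O\!\left(mh^2L\sqrt{K/\log N}\right)=O\!\left(\varepsilon^{-2}\sqrt{K\log N}\,\log^3n\right)=O(\sqrt\gamma\,n).$$
So Lemma 1 applies when $\gamma$ is small enough. In particular $s\le n$, and a table has at most $2s\,2^L\le2n^2$ entries.

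Now fix $Q$, $\pi$, $k$ and $\mathcal D$. Let $\mathcal Y_0$ be the set of tables $y$ for which $f_y\circ\pi\ge\varepsilon$ on $Q^{k,\mathcal D}$. Suppose for contradiction that $|\mathcal Y_0|>2^{-K}|\mathcal Y|$.

For each $x$, choose $\xi(x)\in Q$ with $\pi(\xi(x))=\nu(x)$. Apply Lemma 6 with $B=n$ and $\eta=\varepsilon/12$ to the functions $\psi=f_y\circ\pi-\varepsilon$. We obtain a dictionary $\mathcal G_0$ that $(N+1,\eta)$-represents $\Phi(\cdot,y)-\varepsilon$ for every $y\in\mathcal Y_0$. Since $1/\varepsilon\le n\le N$, we have $|\mathcal G_0|\le2^{O(K)}$, with an absolute constant in the exponent.

Next we pass from $\mathcal Y_0$ to all tables. A given table is missed by $\lceil2n^2\,2^K\rceil$ independent random translates of $\mathcal Y_0$ with probability at most $e^{-2n^2}$. By the union bound, there is a set $\mathcal T$ of $2^{O(K)}$ tables with $\mathcal Y_0+\mathcal T=\mathcal Y$.

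For $y'\in\mathcal T$, define a permutation of $\mathcal X$ by $\tau_{y'}(p,c)=(p,\,c+\partial y'[p])$. Then
$$\Phi(x,y+y')=\Phi(\tau_{y'}(x),y).$$
Consequently the dictionary $\mathcal G=\{g\circ\tau_{y'}:g\in\mathcal G_0,\ y'\in\mathcal T\}$ has size $2^{O(K)}$ and $(N+1,\eta)$-represents $\Phi(\cdot,y)-\varepsilon$ for every table $y$.

Theorem 5 with $\theta=\varepsilon$ gives
$$\varepsilon\le\frac\varepsilon2+O\!\left(\sqrt{\frac{\log N}m}+\sqrt{\frac K{m\,2^L}}\right)\le\frac\varepsilon2+O\!\left(\frac\varepsilon{\sqrt{C_1}}\right).$$
The implied constants here do not depend on $C_1$, so this is a contradiction when $C_1$ is large. ∎

*Proof of Corollary 3.* The inequality follows from Theorem 2 with $\varepsilon=1$ and $K=k\log N+\log(1+|\mathcal D|)$. For the second statement, take
$$k=\left\lfloor\frac{\gamma n^2}{2\log^2N\,\log^6n}\right\rfloor .$$
Let $\mathcal D$ consist of the constraints of the formulation that have more than $k$ non-zeros, with each equation written as two inequalities. Then $\log(1+|\mathcal D|)\ge\gamma n^2/(2\log N\log^6n)$. ∎

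*Proof of Corollary 4.* Identify the affine hull of the extension with $\mathbb R^N$. Apply Corollary 3 with $k=1$ and with $\mathcal D$ the set of facet inequalities. Since $F>N$, we have $\log N+\log(1+F)\le3\log F$. ∎

## References

[1] M. Conforti, M. Di Summa, Y. Faenza. Balas formulation for the union of polytopes is optimal. *Mathematical Programming* 180, 2020. arXiv:1711.00891.

[2] H. Dell, D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *Journal of the ACM* 61, 2014.

[3] C. De Simone. The cut polytope and the Boolean quadric polytope. *Discrete Mathematics* 79, 1990.

[4] S. S. Dey, A. Iroume, M. Molinaro. Some lower bounds on sparse outer approximations of polytopes. *Operations Research Letters* 43, 2015. arXiv:1412.3765.

[5] S. S. Dey, M. Molinaro, Q. Wang. How good are sparse cutting-planes? *IPCO*, 2014. arXiv:1405.1789.

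[6] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62, 2015.

[7] S. Fiorini, K. Pashkovich. Uncapacitated flow-based extended formulations. arXiv:1306.3119, 2013.

[8] M. Göös, R. Jain, T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing* 47, 2018. arXiv:1604.07062.

[9] M. Göös, T. Pitassi. Communication lower bounds via critical block sensitivity. *STOC*, 2014.

[10] T. Huynh, J. Nordström. On the virtue of succinct proofs. *STOC*, 2012.

[11] B. M. P. Jansen, A. Pieterse. Sparsification upper and lower bounds for graph problems and not-all-equal SAT. *Algorithmica* 79, 2017.

[12] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences* 57, 1998.

[13] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM Journal on Computing* 40, 2011.

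[14] N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[15] T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM* 64, 2017.

[16] M. Sipser. *Introduction to the Theory of Computation*, third edition. Cengage, 2013.

[17] G. M. Ziegler. Lectures on 0/1-polytopes. In *Polytopes: Combinatorics and Computation*. Birkhäuser, 2000.

## Appendix A

*Proof of Lemma 1 for the cut polytope.* We begin with a circuit that is also used in Appendix B.

All edges at a vertex $u\in U$ have address $p_u$. At the vertex between edges $\ell-1$ and $\ell$ of an arc $(u,u')$, both addresses are determined by the first $\ell$ bits of $p_{u'}$ and the last $L-\ell+1$ bits of $p_u$. So whether a vertex $v$ is violated depends only on $y$ and on a fixed set of at most $L+2$ bits of $x$, including $c_v$.

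Split these bits into two groups whose sizes differ by at most one. Call the values of the two groups the *row* and the *column* of $v$. A row–column pair of $v$ is *bad* for $y$ if it makes $v$ violated.

Build a circuit of binary NAND gates whose inputs are $p$ and all but one of the bits of $c$. It computes the last bit of $c$ from the parity condition, so its inputs correspond bijectively to $\mathcal X$. It then computes, on separate wires, an indicator of every possible row and every possible column of every vertex. All $2^q$ indicators of the values of $q$ bits can be computed with $O(2^q)$ gates. Hence the circuit has $M=O(s2^{L/2})$ wires $z_1,\dots,z_M$, counting inputs and gate outputs. It does not depend on $y$.

For a gate with inputs $z_i,z_j$ and output $z_l$, use the standard penalty
$$z_iz_j+(3-2z_i-2z_j)(1-z_l).$$
On 0/1 values this is $0$ if the gate is evaluated correctly, and at least $1$ otherwise. Let $q_y(z)$ be the sum of all the penalties and, for each bad pair, the product of its row indicator and its column indicator.

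If $z$ is the computation on a configuration $x$, then $q_y(z)=\Phi(x,y)\ge1$. Every other 0/1 vector incurs a penalty, so $q_y\ge1$ there too. The value $1$ is attained by taking $c=\partial y[p]+\mathbf 1_v$ for any $p$ and $v$.

Let $n\ge M+1$, and number the vertices of $K_n$ from $0$. For a cut vector $w$, put $z_i=w_{0i}$. Then
$$z_iz_j=\tfrac12(w_{0i}+w_{0j}-w_{ij})\qquad(i\ne j),$$
which is the covariance map of [3]. Together with $z_i^2=z_i$, this turns $q_y$ into an affine function $f_y(w)$. The monomials containing any given wire have total absolute coefficient $O(M)$, so the coefficients of $f_y$ are half-integers of absolute value $O(n)$. Let $\nu(x)$ be the cut defined by the set of wires that equal $1$ on input $x$. ∎

## Appendix B

*Proof of Lemma 1 for the traveling salesman polytope.* We adapt the textbook reduction from satisfiability (see [16]).

Encode each gate of the circuit in Appendix A by the three clauses
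$$(z_i\vee z_l),\qquad(z_j\vee z_l),\qquad(\neg z_i\vee\neg z_j\vee\neg z_l).$$
The satisfying assignments are exactly the computations on configurations. Create one vertex for each clause. For each row or column indicator $z$, also create a vertex called a *port*, which is treated below as containing the single literal $\neg z$.

Define a digraph $\Gamma$ as follows.

- **Paths.** A wire $z_i$ with $q$ occurrences in clauses and ports gets a bidirected path on $3q+3$ vertices. Its interior consists of $q$ pairs of adjacent vertices, one pair per occurrence. A *separator* vertex stands before the first pair, between consecutive pairs, and after the last pair.

- **Detours.** Let $a,b$ be the pair for an occurrence in a clause or port $C$, with $a$ to the left of $b$. Add the arcs $a\to C\to b$ if the occurrence is positive, and $b\to C\to a$ if it is negative.

- **Junctions.** Arrange the $M$ wires and the $s$ vertices of $H$ in a cyclic order, with a new *junction* vertex between consecutive items. For a wire, add arcs from the preceding junction to both ends of its path, and from both ends to the next junction. For a vertex $v$ of $H$, add arcs from the preceding junction to all row ports of $v$, from each of these to each column port of $v$, and from all column ports of $v$ to the next junction.

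This digraph has $O(M)$ vertices. Obtain $\Gamma_y$ from it by deleting the row-to-column arcs of the pairs that are bad for $y$.

Each configuration $x$ gives a Hamiltonian cycle of $\Gamma$, chosen independently of $y$. Traverse the path of each true wire from left to right, and the path of each false wire from right to left. Visit each clause vertex, and each port whose indicator is false, by one detour. At each vertex of $H$, pass through its true row port and then its true column port. This cycle uses exactly $\Phi(x,y)$ arcs outside $\Gamma_y$.

**Claim 13.** The digraph $\Gamma_y$ has no Hamiltonian cycle.

*Proof.* Suppose it has one. A separator has only two neighbors, so it is adjacent to both on the cycle. Consider a pair $a,b$ with clause or port $C$. The remaining cycle neighbor of $a$ is $b$ or $C$, and that of $b$ is $a$ or $C$. So the cycle passes between $a$ and $b$ either directly or through $C$. In particular, it uses both arcs of a detour or neither.

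It follows that each path is traversed from one end to the other. The directions define a truth assignment, and a detour can be used only if its literal is true. Every clause vertex is visited, so the assignment is the computation on some configuration $x$.

Fix a vertex $v$ of $H$. Its true row port is not on a used detour, so the cycle leaves it for some column port of $v$. That column port is then not on a used detour either, so it is followed by the next junction. The true column port of $v$ is also not on a used detour, and so it is followed by the same junction. These two column ports must coincide.

Hence the row–column pair of $v$ under $x$ is not bad. This holds for every $v$, so $\Phi(x,y)=0$, which is impossible. ⋄

To pass to undirected graphs, replace each vertex $u$ of $\Gamma$ by a path $u^-u^0u^+$, and each arc $(u,u')$ by the edge $u^+u'^-$. Hamiltonian cycles correspond under this transformation. Subdivide one edge $u^-u^0$ until there are exactly $n$ vertices, which is possible when $C_0$ is large enough.

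Let $G_y$ be the graph obtained from $\Gamma_y$, and let $\nu(x)$ be the tour obtained from the cycle of $x$. Then $f_y(w)=\sum_{e\notin G_y}w_e$ is at least $1$ on every tour and equals $\Phi(x,y)$ at $\nu(x)$. As in Appendix A, the value $1$ is attained. ∎
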